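# Nearly Closed-form Estimators for High-dimensional Generalized Linear Models: log log n Stages Are Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Lozano and Ravikumar proposed a closed-form estimator for sparse generalized linear models (GLMs) and stated error bounds for it under sub-Gaussian designs. We observe that this estimator is inconsistent for logistic regression, and we prove a stronger theorem for a replacement. The new estimator inverts the same kind of thresholded covariance matrix once, uses each observation once, and consists of $\log_2\log_2 n+O(1)$ explicit stages. Write $\omega=\sqrt{\log\max\{n,p\}/n}$. For a $k$-sparse parameter of bounded norm, its $\ell_\infty$, $\ell_2$ and $\ell_1$ errors are $O(\omega+k\omega^2)$, $O(\sqrt k\,\omega)$ and $O(k\omega)$. These bounds improve those originally stated by factors as large as $\sqrt k$, while proximal gradient guarantees need order $\log n$ explicit steps. We also prove that the number of stages has optimal order. Even for isotropic logistic regression, $d$ rounds of polynomially many statistical queries leave an error of at least $\exp(-C^d)$.

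## 1 Introduction

We study the estimation of a GLM with $p$ covariates from $n$ samples, where $p$ may far exceed $n$ and the parameter has few large entries. The standard tool is the $\ell_1$-regularized maximum likelihood estimator (MLE), whose $\ell_2$ error for a $k$-sparse parameter has order $\sqrt{k\log p/n}$ [2, 3]. It has to be computed iteratively. Proximal gradient and hard thresholding methods take explicit steps, and their guarantees call for order $\log(n/(k\log p))$ of them [4, 5]. Proximal Newton methods need doubly logarithmically many steps after an initial phase, but each step solves a weighted Lasso program [6].

Yang, Lozano and Ravikumar [1] asked whether a formula of bounded length could be equally accurate. Their main theorem asserts that it can, for sub-Gaussian designs with a weakly sparse covariance. Section 2 gives a one-dimensional counterexample to that theorem. Other shortcuts use special features of the design. Rescaled least squares [7] is exact for Gaussian covariates, and otherwise carries a bias that does not shrink with $n$. The Newton–Stein method [8] reuses one covariance inverse, but its convergence bound has a linear term that depends on the distance from Gaussianity.

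This leaves the following question: *how short can an explicit GLM estimator be, if it must attain the optimal rates for all designs allowed in [1]?*

We show that the answer is of order $\log\log n$ stages. Theorem 1 gives such an estimator. Its error bounds are sharper than those stated in [1], and they need no relation between $n$ and $k$, no minimum signal strength and no bound on the linear predictor. Theorem 2 shows that order $\log\log n$ stages are necessary in the statistical query model [13]. So we do not obtain a formula of bounded length with these rates, and in that model none exists.

**Related work and borrowed ideas.** The thresholded covariance and the soft-thresholding come from [1], building on [17, 18]. Dividing residuals by their fitted variance, so that the covariance replaces the Hessian, is due to Ma, Cai and Li [9] and Guo et al. [10]; see also [11]. Those papers apply the device once, to debias a regularized MLE. We use it repeatedly to dispense with the MLE. Fresh batches in successive stages are standard in sparse stochastic optimization [19]. For linear models, fast $\ell_\infty$ recovery was recently studied in [12].

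On the lower-bound side, Dagan and Feldman [14] use moment matching on the hypercube against a *single* round of statistical queries. Coupled Rademacher covariates also appear in a recent lower bound for logistic regression with missing data [16]. A $\log\log(1/\epsilon)$ lower bound is known for second-order methods on worst-case convex functions [15]. Theorem 2 handles many rounds of arbitrary queries in a well-specified, well-conditioned logistic model. To our knowledge, neither it nor Theorem 1 was previously known.

## 2 Setup

We observe $n\ge3$ i.i.d. pairs $(x^{(i)},y^{(i)})$, with $x\in\mathbb R^p$ and

$$\mathbb P(y\mid x;\theta^*)=\exp\Big\{\frac{h(y)+y\langle\theta^*,x\rangle-A(\langle\theta^*,x\rangle)}{c(\sigma)}\Big\}.$$

With $\mu=A'$, the conditional mean of $y$ is $\mu(\langle\theta^*,x\rangle)$ and its conditional variance is $c(\sigma)\mu'(\langle\theta^*,x\rangle)$.

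**Examples.** Linear regression has $\mu(t)=t$. Logistic regression with $y\in\{\pm1\}$ has $\mu(t)=\tanh t$. Poisson regression has $\mu(t)=e^t$. Exponential regression is treated in Appendix A.

**High-dimensional estimation.** Put $p'=\max\{n,p\}$, $\omega=\sqrt{\log p'/n}$ and $k=\|\theta^*\|_0$. As in [20], we measure sparsity at the noise level:

$$\rho^2=\sum_j\min\{|\theta_j^*|,\omega\}^2,\qquad \rho_1=\sum_j\min\{|\theta_j^*|,\omega\}.$$

These quantities satisfy

$$\rho^2\le\omega\rho_1,\qquad \rho_1\le\min\{k\omega,\|\theta^*\|_1\}.\tag{1}$$

We write $S_\lambda$ for entrywise soft-thresholding. We write $T_\nu$ for any entrywise map with $T_\nu(t)=0$ for $|t|\le\nu$ and $|T_\nu(t)-t|\le\nu$ for all $t$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**The earlier closed-form estimator.** The estimator of [1] is

$$S_{\lambda_n}\Big(\big[T_\nu(X^\top X/n)\big]^{-1}X^\top\mu^{-1}(\bar y)/n\Big),\tag{2}$$

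where $\bar y$ is the response vector projected into the interior of the mean space. Theorem 1 of [1] states $\ell_\infty$, $\ell_2$ and $\ell_1$ errors of order $\lambda_n$, $\sqrt k\lambda_n$ and $k\lambda_n$. For logistic and Poisson regression,

$$\lambda_n\asymp\omega\big(e^{c\sqrt{\log n}}+\|\theta^*\|_1\big).\tag{3}$$

This statement fails for logistic regression. There $\bar y=(1-\epsilon)y$ for a fixed $\epsilon$, so $\mu^{-1}(\bar y)=by$ with $b=\operatorname{artanh}(1-\epsilon)$. Take $p=1$ and $x$ uniform on $\{\pm1\}$. Since $\nu$ and $\lambda_n$ tend to zero, (2) converges almost surely to $b\tanh\theta^*$. This equals $\theta^*$ for at most one positive value of $\theta^*$, yet (3) tends to zero for every value. The gap in the proof is in inequality (14) of [1]: the mean-value factors $L_i$ depend on $y^{(i)}$, so the summands are not centered.

## 3 Nearly Closed-form Estimators for High-dimensional GLMs

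Our estimator has $W$ warm-up stages followed by $J$ refinement stages. Take disjoint batches $I_0,\dots,I_{W+J}$ of the sample, with sizes

$$n_0=\Big\lfloor \frac n4\Big\rfloor,\qquad n_t=\Big\lfloor \frac n{4W}\Big\rfloor\ \ (1\le t\le W),\qquad n_{W+J+1-j}=\Big\lfloor \frac n{4j^2}\Big\rfloor\ \ (1\le j\le J).$$

These sizes sum to at most $n$. Let $\omega_t=\sqrt{\log p'/n_t}$. From the first batch, form

$$M=\Big[T_\nu\Big(\frac1{n_0}\sum_{i\in I_0}x^{(i)}x^{(i)\top}\Big)\Big]^{-1},$$

with $M=0$ if the inverse does not exist. We use two kinds of residual:

$$z^{\rm w}_\theta=y-\mu(\langle\theta,x\rangle),\qquad z^{\rm r}_\theta=\frac{y-\mu(\langle\theta,x\rangle)}{\mu'(\langle\theta,x\rangle)}.$$

Let $\Pi_b$ denote clipping to $[-b,b]$. Starting from $\theta^0=0$, set

$$\theta^t=P_t\,S_{\lambda_t}\Big(\theta^{t-1}+M_t\,\frac1{n_t}\sum_{i\in I_t}x^{(i)}\,\Pi_{1/\omega_t}\big(z^{(i)}_{\theta^{t-1}}\big)\Big),\qquad \widehat\theta=\theta^{W+J},\tag{4}$$

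with the following choices.

| Stage | Residual $z$ | $M_t$ | $P_t$ |
|---|---|---|---|
| $1\le t\le W$ | $z^{\rm w}$ | $\zeta I$ | projection onto the $\ell_2$ ball of radius $R$ about $0$ |
| $W<t<W+J$ | $z^{\rm r}$ | $M$ | projection onto the $\ell_2$ ball of radius $r_0$ about $\theta^W$ |
| $t=W+J$ | $z^{\rm r}$ | $M$ | identity |

Projection onto a ball is a rescaling about its center, so every stage is explicit. The number of stages is fixed before the data are seen.

### 3.1 Insights Behind the Construction

**(Linearizing the inverse link)** Formula (2) applies $\mu^{-1}$ to a noisy response, which creates a bias of constant order. The tangent line to $\mu^{-1}$ at a fitted mean is affine in $y$, so the noise remains centered. The resulting response $\langle\theta,x\rangle+z^{\rm r}_\theta$ has conditional mean $\langle\theta^*,x\rangle$ up to a term quadratic in $\theta-\theta^*$.

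**(One matrix for all stages)** Regressing this response on $x$ without weights involves only the covariance of $x$. The matrix $M$ therefore serves at every refinement stage, and each stage roughly squares the error. The Hessian of the likelihood, which need not be sparse, is never formed.

**(No control of supports)** Soft-thresholding removes the sampling noise and does not enlarge the remaining error. With fresh batches, the analysis therefore never needs the intermediate estimates to be sparse.

### 3.2 Statistical Guarantees

We use four conditions. Conditions (C2) and (C3) are the design conditions of [1].

**(C1)** $\|\theta^*\|_2\le R$.

**(C2)** The vector $x$ has mean zero and covariance $\Sigma$, and $\mathbb E e^{\langle v,x\rangle}\le e^{\kappa_u^2\|v\|_2^2/2}$ for all $v$.

**(C3)** $\|\Sigma v\|_\infty\ge\kappa_\ell\|v\|_\infty$ for all $v$, where $\kappa_\ell>0$. Also $\max_i\sum_j|\Sigma_{ij}|^q\le c_0$ for some $q\in[0,1)$, with $0^0=0$.

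**(C4)** $\mathbb E[y\mid x]=\mu(\langle\theta^*,x\rangle)$, where $\mu\in C^2(\mathbb R)$ and $\mu'>0$. Moreover,
$$\max\{\mu'(t),1/\mu'(t),|\mu''(t)|\}\le Ke^{L|t|}\ \text{ for all }t,\qquad \operatorname{Var}(y\mid x)\le Ke^{L|\langle\theta^*,x\rangle|}.$$

Conditions (C1) and (C4) make explicit the dependence on $\|\theta^*\|_2$ and on the link, which enters [1] through its constants $\kappa_{u,A}$ and $\kappa_{\ell,A}$.

**Theorem 1.** *Assume (C1)–(C4). There are positive constants $C_1,C_2,C_3,C,\zeta,r_0,W$, depending only on $(R,\kappa_u,\kappa_\ell,K,L)$, for which the following holds. Set $\nu=C_1\omega$, $\lambda_t=C_2\omega_t$ and $\gamma=6c_0\nu^{1-q}/\kappa_\ell$. Suppose that $n\ge C_3\log p'$ and $\gamma\le1/4$. For any integer $0\le d\le\lceil\log_2\log_2n\rceil$, put*

$$\beta=2^{-2^d},\qquad m=\Big\lceil\frac{\log\omega}{\log(2\gamma)}\Big\rceil,\qquad J=d+m+1.$$

*Then, with probability at least $1-2p'^{-2}$:*

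*(A) The estimator (4) satisfies*
$$\|\widehat\theta-\theta^*\|_\infty\le C(\omega+\rho^2+\beta^2),$$
$$\|\widehat\theta-\theta^*\|_2\le C(\omega+\rho+\beta),\qquad \|\widehat\theta-\theta^*\|_1\le C(\omega+\rho_1+\beta^2/\omega).$$

*(B) For any $\bar\lambda\ge C(\omega+\rho^2+\beta^2)$, the vector $S_{\bar\lambda}(\widehat\theta)$ vanishes outside the support of $\theta^*$. It has the correct sign at every $j$ with $|\theta_j^*|>2\bar\lambda$.*

**Remark 1.** The requirement $\gamma\le1/4$ reads $n\ge C_1^2(24c_0/\kappa_\ell)^{2/(1-q)}\log p'$. It has the same form as the sample size condition in [1]. For fixed $c_0$ and $q$, the number $m$ is bounded, because $\log(1/(2\gamma))$ is at least $\log2$ and equals $(1-q)\log(1/\omega)-O(1)$. Even if $c_0$ grows, $m\le\lceil\log_2\sqrt n\rceil$.

**Remark 2.** For fixed $c_0$ and $q$, a fixed $d$ gives a formula of bounded length. The price is the term $\beta$, which is doubly exponentially small in $d$. At $d=\lceil\log_2\log_2n\rceil$ we have $\beta\le1/n\le\omega$, and every term involving $\beta$ can be dropped.

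**Remark 3.** The theorem needs neither exact sparsity nor more than two conditional moments of $y$. The tuning of $\widehat\theta$ does not involve $k$ or $\|\theta^*\|_1$. We have not optimized the constants, and $W$ may be large when $R$ is. Like [1], and unlike analyses of the regularized MLE, we need a weakly sparse covariance.

## 4 Key Corollaries

**Logistic regression models.** Here $\mu'\le1$, $|\mu''|\le1$ and $1/\mu'(t)=\cosh^2t\le e^{2|t|}$. The conditional variance is at most one. So (C4) holds with $K=1$ and $L=2$.

**Poisson regression models.** Here $\mu'$, $\mu''$ and the variance function all equal $e^t$. So (C4) holds with $K=L=1$.

Theorem 1 and (1) now give the following.

**Corollary 1.** *Consider a logistic or Poisson model with $k\ge1$ in the setting of Theorem 1, with $c_0$ and $q$ fixed. Using $\log_2\log_2n+O(1)$ stages, with probability at least $1-2p'^{-2}$,*

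$$\|\widehat\theta-\theta^*\|_\infty\le C\omega\big(1+\min\{k\omega,\|\theta^*\|_1\}\big),\qquad \|\widehat\theta-\theta^*\|_2\le C\sqrt k\,\omega,\qquad \|\widehat\theta-\theta^*\|_1\le Ck\omega.$$

Up to constants, these bounds are never larger than those obtained from (3). For a unit vector with $k$ equal nonzero entries, they compare as follows.

| Norm | Stated in [1] | Corollary 1 |
|---|---|---|
| $\ell_\infty$ | $(e^{c\sqrt{\log n}}+\sqrt k)\,\omega$ | $\omega+k\omega^2$ |
| $\ell_2$ | $(e^{c\sqrt{\log n}}+\sqrt k)\sqrt k\,\omega$ | $\sqrt k\,\omega$ |
| $\ell_1$ | $(e^{c\sqrt{\log n}}+\sqrt k)\,k\omega$ | $k\omega$ |

## 5 Lower Bounds

**Number of stages.** We formalize estimators built from sample averages using statistical queries [13]. A *moment estimator* of depth $d$, width $N$ and tolerance $\tau$ works in $d$ rounds. In each round it chooses at most $N$ functions $\phi(x,y)$, based on earlier answers and possibly on internal randomness. For each $\phi$ it receives a *valid answer*, meaning a number within $\tau\sqrt{\operatorname{Var}\phi}$ of $\mathbb E\phi$. Computation is unrestricted.

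This model captures guarantees that use the data only through the accuracy of averages. It does not cover every algorithm with access to raw observations. Formula (2) has depth one and width at most $p^2+p$. Estimator (4) has depth $W+J$ and the same width. The proof of Theorem 1 applies to any valid answers of tolerance $\omega$, as noted after Lemma 3.

**Theorem 2.** *For every integer $a\ge1$ there are constants $C_a,p_a$ with the following property. Let $p\ge p_a$ and $1\le d\le\log\log p$. Consider any moment estimator of depth $d$, width at most $p^a$ and tolerance at least $p^{-a}$. There is a logistic model satisfying (C2) with*

$$x\in\{\pm1\}^p,\qquad \Sigma=I,\qquad \kappa_u\le2,\qquad \|\theta^*\|_1\le1,\qquad k\le C_ad,$$

*and a rule giving valid answers, such that with probability at least $9/10$,*

$$\|\widehat\theta-\theta^*\|_\infty\ge\exp(-C_a^{\,d}).$$

Thus bounded depth and polynomial width cannot even give uniform consistency under the assumptions of [1]. If $p\ge n$ and $\tau\ge n^{-1/2}$, an error of $n^{-c}$ for any fixed $c>0$ requires depth $\Omega(\log\log n)$. This matches Corollary 1. The doubly exponential form of $\beta$ is likewise unavoidable.

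**The sup-norm rate.** For completeness, we check that the term $k\omega^2$ cannot be removed by any estimator. The proof is the usual sparse-mixture argument, as in [21, 11], combined with the attenuation of logistic coefficients by omitted covariates [22].

**Proposition 1.** *Consider logistic regression with $x$ uniform on $\{\pm1\}^p$. Let $p\ge n$, let $p$ exceed an absolute constant, and let $2\le k\le\min\{p^{1/3},n/\log p\}$. For every estimator there is a $k$-sparse $\theta^*$ with $\|\theta^*\|_2\le2$ such that $\|\widehat\theta-\theta^*\|_\infty\ge c(\omega+k\omega^2)$ with probability at least $1/3$. Here $c>0$ is absolute.*

# Appendix

## A Bounded Predictors and Exponential Regression

Suppose that $\langle\theta^*,x\rangle$, plus any known offset, lies in a known compact interval in the interior of the natural parameter space. This is the setting used for exponential regression in [1]. On that interval, $A''$ is smooth and positive for every minimal exponential family. Extend $\log A''$ from the interval to a bounded $C^1$ function on $\mathbb R$ with bounded derivative. Integrating its exponential gives a function $\mu$ that agrees with $A'$ on the interval. After shifting by the offset, (C4) holds with $L=0$, and Theorem 1 applies with this $\mu$.

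## B Computational Complexity

Estimators (2) and (4) each form and invert one thresholded covariance matrix. The batches are disjoint, so all residuals and averages in (4) together cost $O(np)$, the cost of one full gradient. The products with $M$ cost $O(Jp^2)$. This is dominated by the $O(np^2)$ cost of forming the covariance directly. With direct linear algebra, the two estimators therefore have the same order of cost.

## C Useful Lemmas

In Appendices C and D, the letters $C$ and $c$ denote positive constants depending only on $(R,\kappa_u,\kappa_\ell,K,L)$.

We use Bernstein's inequality in the following form [23, Theorem 2.10]. Suppose $\mathbb E|\xi|^l\le\frac{l!}2\sigma^2b^{l-2}$ for all integers $l\ge2$. Then, with probability at least $1-2e^{-s}$, the mean of $N$ independent copies of $\xi$ is within $\sigma\sqrt{2s/N}+bs/N$ of $\mathbb E\xi$.

By (C2), $\mathbb E\langle v,x\rangle^{2l}\le C^l\,l!$ for unit vectors $v$. The spectral norm of a symmetric matrix is at most its $\|\cdot\|_\infty$ norm. Hence (C3) implies $\Sigma\succeq\kappa_\ell I$.

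The first lemma follows [17, 18].

**Lemma 1.** *Let $C_1$ be large enough, and suppose $n\ge4$, $\omega\le1$ and $\gamma\le1/4$. With probability at least $1-2p'^{-3}$, we have $\|M\|_{\rm op}\le\|M\|_\infty\le2/\kappa_\ell$, and for all $v$,*

$$\|(I-M\Sigma)v\|_2\le\gamma\|v\|_2,\qquad \|(I-M\Sigma)v\|_\infty\le C\sqrt\omega\,\|v\|_2.$$

*Proof.* Apply Bernstein's inequality to each $x_ix_j$ with $s=5\log p'$. With the stated probability, every entry of the sample covariance is within $C(\omega+\omega^2)\le\nu/2$ of $\Sigma_{ij}$.

Let $G$ be the thresholded matrix. If $|\Sigma_{ij}|\le\nu/2$, then $G_{ij}=0$. In all cases $|G_{ij}-\Sigma_{ij}|\le3\nu/2$. Hence

$$|G_{ij}-\Sigma_{ij}|\le3\min\{|\Sigma_{ij}|,\nu\},\qquad \|G-\Sigma\|_\infty\le3c_0\nu^{1-q}=\kappa_\ell\gamma/2.$$

It follows that $\|Gv\|_\infty\ge\kappa_\ell\|v\|_\infty/2$ for all $v$, which gives the bound on $M$.

Now $I-M\Sigma=M(G-\Sigma)$, and both factors are symmetric. This gives the $\ell_2$ bound. Each row of $G-\Sigma$ has squared $\ell_2$ norm at most $3\nu\cdot\kappa_\ell\gamma/2\le C\omega$. Cauchy–Schwarz then gives the $\ell_\infty$ bound. ∎

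For the next two lemmas, fix $\theta$ with $\|\theta\|_2\le R+1$. Put $\Delta=\theta-\theta^*$ and $U=\max\{|\langle\theta,x\rangle|,|\langle\theta^*,x\rangle|\}$. By (C2),

$$\mathbb Ee^{sU}\le4e^{s^2\kappa_u^2(R+1)^2/2}\qquad(s\ge0).\tag{5}$$

**Lemma 2.** *There are constants $\zeta>0$ and $\chi\in(0,1)$, not depending on $\theta$, such that*

$$\|\Delta+\zeta\,\mathbb E[xz^{\rm w}_\theta]\|_2\le\chi\|\Delta\|_2,\qquad \|\Sigma\Delta+\mathbb E[xz^{\rm r}_\theta]\|_2\le C\|\Delta\|_2^2.$$

*Proof.* We have $\mathbb E[xz^{\rm w}_\theta]=-H\Delta$, where

$$H=\mathbb E\Big[xx^\top\int_0^1\mu'(\langle\theta^*+s\Delta,x\rangle)\,ds\Big].$$

Let $v$ be a unit vector. By (5) and Cauchy–Schwarz, $\mathbb E[\langle v,x\rangle^2e^{LU}]\le C$. Thus $v^\top Hv\le KC$. A second use of Cauchy–Schwarz gives

$$v^\top Hv\ge\frac1K\mathbb E[\langle v,x\rangle^2e^{-LU}]\ge\frac{(v^\top\Sigma v)^2}{K\,\mathbb E[\langle v,x\rangle^2e^{LU}]}\ge\frac{\kappa_\ell^2}{KC}.$$

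So $h_-I\preceq H\preceq h_+I$ for constants $0<h_-<h_+$. Take $\zeta=1/h_+$ and $\chi=1-h_-/h_+$.

For the second claim, Taylor's theorem and (C4) give

$$\big|\mathbb E[z^{\rm r}_\theta\mid x]+\langle\Delta,x\rangle\big|\le\tfrac12K^2e^{2LU}\langle\Delta,x\rangle^2.$$

Multiply by $|\langle v,x\rangle|$ and take expectations. By Hölder's inequality and (5), the result is at most $C\|\Delta\|_2^2$, uniformly over unit vectors $v$. ∎

**Lemma 3.** *Let $z$ be $z^{\rm w}_\theta$ or $z^{\rm r}_\theta$. Given $N\ge1$ independent observations, put $w=\sqrt{\log p'/N}$. With probability at least $1-2p'^{-3}$,*

$$\Big\|\frac1N\sum_ix^{(i)}\Pi_{1/w}(z^{(i)})-\mathbb E[xz]\Big\|_\infty\le Cw.$$

*Proof.* By (C4), $V:=\mathbb E[z^2\mid x]\le Ce^{CU}$, so $\mathbb EV^2\le C$. Since $|z-\Pi_{1/w}(z)|\le wz^2$, clipping changes the mean of coordinate $j$ by at most $w\,\mathbb E[|x_j|V]\le Cw$. For $l\ge2$,

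$$\mathbb E|x_j\Pi_{1/w}(z)|^l\le w^{2-l}\,\mathbb E[|x_j|^lV]\le w^{2-l}(\mathbb Ex_j^{2l})^{1/2}(\mathbb EV^2)^{1/2}\le \frac{l!}2\,C\,(C/w)^{l-2}.$$

Bernstein's inequality with $s=4\log p'$ bounds the deviation by $Cw$. A union bound over $j$ finishes the proof. ∎

The functions averaged in Lemmas 1 and 3 have variance at most $C$. The conclusions of both lemmas therefore also hold when the averages are replaced by valid answers of tolerance $\omega\le w$, with each unordered pair $\{i,j\}$ queried once.

**Lemma 4.** *Let $\|\xi\|_\infty\le\lambda/2$, and put $\Delta'=S_\lambda(\theta^*+\xi+v)-\theta^*$ and $a_j=\min\{|\theta^*_j|,2\lambda\}$. Then*

$$\|\Delta'\|_\infty\le2\lambda+\|v\|_\infty,\qquad \|\Delta'\|_2\le\|a\|_2+\|v\|_2,\qquad \|\Delta'\|_1\le\|a\|_1+\frac{\|v\|_2^2}{2\lambda}.$$

*Proof.* If $|s|\le\lambda$, then $S_\lambda(\theta_j^*+s)$ lies between $0$ and $\theta_j^*$, and is within $2\lambda$ of $\theta_j^*$. Its error is thus at most $a_j$. Split $v_j$ into a part of size at most $\lambda/2$ and a part of size $(|v_j|-\lambda/2)_+$. Since $S_\lambda$ is 1-Lipschitz,

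$$|\Delta'_j|\le a_j+(|v_j|-\lambda/2)_+.$$

The last term is at most $\min\{|v_j|,v_j^2/(2\lambda)\}$. ∎

## D Proof of Theorem 1

Let $K_1\ge1$ be at least $2/\kappa_\ell$ times the constant $C$ of Lemma 2. Set $r_0=1/(16K_1)$, and choose an integer $W\ge1$ with $\chi^WR\le r_0/2$. Let $C_2$ be $2\max\{\zeta,2/\kappa_\ell\}$ times the constant of Lemma 3.

By Remark 1, $J=O(\log n)$. Choosing $C_3$ large therefore ensures $\omega<1$ and $n\ge4\max\{W,J^2\}$. All batches are then nonempty, and

$$\omega_t\le\sqrt{8W}\,\omega\quad(1\le t\le W),\qquad \omega\le\omega_{W+J+1-j}\le3j\omega\quad(1\le j\le J).\tag{6}$$

**The good event.** Each $\theta^{t-1}$ has norm at most $R+1$ and is independent of batch $I_t$. Apply Lemma 3 conditionally at each stage, and apply Lemma 1 once. There are at most $n$ batches, so all the conclusions hold with probability at least $1-2np'^{-3}\ge1-2p'^{-2}$. We work on this event.

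Write $\Delta^t=\theta^t-\theta^*$. The argument of $S_{\lambda_t}$ in (4) equals $\theta^*+\xi^t+v^t$, where

$$\|\xi^t\|_\infty\le\lambda_t/2,\qquad v^t=\Delta^{t-1}+M_t\,\mathbb E[xz_\theta]\big|_{\theta=\theta^{t-1}}.$$

For $t\le W$, Lemma 2 gives $\|v^t\|_2\le\chi\|\Delta^{t-1}\|_2$. For $t>W$, write

$$v^t=(I-M\Sigma)\Delta^{t-1}+M\big(\Sigma\Delta^{t-1}+\mathbb E[xz^{\rm r}_\theta]\big|_{\theta=\theta^{t-1}}\big).$$

With $\psi(e)=\gamma e+K_1e^2$, Lemmas 1 and 2 give

$$\|v^t\|_2\le\psi(\|\Delta^{t-1}\|_2),\qquad \|v^t\|_\infty\le C\sqrt\omega\,\|\Delta^{t-1}\|_2+K_1\|\Delta^{t-1}\|_2^2.\tag{7}$$

At stage $t$, the vector $a$ of Lemma 4 satisfies $\|a\|_2\le\max\{1,2\lambda_t/\omega\}\rho$. The same holds for $\|a\|_1$ with $\rho_1$ in place of $\rho$.

The main step is to prove

$$\|\Delta^{W+J-1}\|_2\le C(\omega+\rho+\beta).\tag{8}$$

**Warm-up.** Projection onto a ball containing $\theta^*$ does not increase the distance to $\theta^*$. By Lemma 4 and (6), $\|\Delta^t\|_2\le\chi\|\Delta^{t-1}\|_2+C\rho$ for $t\le W$. Therefore $\|\Delta^W\|_2\le r_0/2+C'\rho$ for a constant $C'$.

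If $\rho>r_0/(2C')$, then (8) holds because its left side is at most $2R+1$. So assume $\rho\le r_0/(2C')$. The ball of radius $r_0$ about $\theta^W$ then contains $\theta^*$.

**Refinement.** Put $e_s=\|\Delta^{W+s}\|_2$. We have $e_0\le r_0$. For $1\le s\le J-1$, the projection, Lemma 4, (6) and (7) give

$$e_s\le2r_0,\qquad e_s\le\psi(e_{s-1})+C(J+1-s)\rho.$$

On $[0,2r_0]$, the function $\psi$ is increasing and $\psi'\le\gamma+4K_1r_0\le1/2$. Define $\bar e_0=r_0$ and $\bar e_s=\psi(\bar e_{s-1})$, a decreasing sequence. Then

$$(e_s-\bar e_s)_+\le\tfrac12(e_{s-1}-\bar e_{s-1})_++C(J+1-s)\rho.$$

Iterating, and using $\sum_{j\ge2}j2^{2-j}<\infty$, we obtain $e_{J-1}\le\bar e_{J-1}+C\rho$.

Now put $b_s=2K_1\bar e_s$. Then $b_0=1/8$ and

$$b_s=\gamma b_{s-1}+\tfrac12b_{s-1}^2\le b_{s-1}\max\{2\gamma,b_{s-1}\}.$$

Induction gives $b_s\le\max\{2\gamma,2^{-2^s}\}$. Each step after step $d$ therefore multiplies $b_s$ by at most $\max\{2\gamma,\beta\}$. Since $(2\gamma)^m\le\omega$,

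$$\bar e_{J-1}\le b_{d+m}\le\max\{2\gamma,\beta\}^{m+1}\le\max\{\omega,\beta\}.$$

This proves (8).

**Last stage.** Let $e=\|\Delta^{W+J-1}\|_2$ and $v=v^{W+J}$. Since $e\le2R+1$, (7) yields $\|v\|_2\le Ce$. Since $2\sqrt\omega\,e\le\omega+e^2$, it also yields $\|v\|_\infty\le C(\omega+e^2)$. By (6), the last threshold lies in $[C_2\omega,3C_2\omega]$. Lemma 4 gives

$$\|\widehat\theta-\theta^*\|_\infty\le C(\omega+e^2),\quad \|\widehat\theta-\theta^*\|_2\le C(\rho+e),\quad \|\widehat\theta-\theta^*\|_1\le C(\rho_1+e^2/\omega).$$

Substituting (8) and using $\rho^2\le\omega\rho_1$ proves (A).

For (B), if $\theta_j^*=0$ then $|\widehat\theta_j|\le\bar\lambda$. If $|\theta_j^*|>2\bar\lambda$, then $\widehat\theta_j$ has the sign of $\theta_j^*$ and $|\widehat\theta_j|>\bar\lambda$. ∎

## E Proof of Theorem 2

We build a chain of coordinate blocks in which each block can be detected only after the preceding one has been located. Throughout, $\mathbb E_0$ and $\operatorname{Var}_0$ refer to the uniform distribution on $\{\pm1\}^p$, and densities are relative to it.

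### E.1 From densities to logistic models

Let $u$ have a positive density $f$, let $y$ be an independent uniform sign, and put $x=yu$. Then $\mathbb P(y\mid x)=f(yx)/(f(x)+f(-x))$. Hence $(x,y)$ follows the logistic model with parameter $\theta$ whenever

$$f(u)=e^{2\langle\theta,u\rangle}f(-u)\quad\text{for all }u.\tag{9}$$

The vector $x$ is symmetric, and $xx^\top=uu^\top$. So $\Sigma=I$ if the Fourier coefficients of $f$ of degree two vanish. If $f\le3/2$, then

$$\mathbb Ee^{\langle v,x\rangle}=1+\mathbb E_0\big[f\cdot(\cosh\langle v,u\rangle-1)\big]\le1+\tfrac32\big(e^{\|v\|_2^2/2}-1\big)\le e^{3\|v\|_2^2/4}.$$

Thus (C2) holds with $\kappa_u\le2$.

### E.2 A chain of blocks

Set $r=3a+1$ and $b=2r-1$. Take disjoint coordinate sets $B_0,\dots,B_{d+1}$, with $|B_0|=1$ and all others of size $b$. For $j\ge1$, let $s_j(u)=\sum_{i\in B_j}u_i$.

**Lemma 5.** *There are $\delta_1\in(0,1)$ and an integer $D\ge1$, depending only on $r$, with the following property. Put $\delta_{j+1}=\delta_j^{D+1}$ and $\eta_j=\sum_{1\le l\le j}\delta_ls_l$. Then $b\sum_j\delta_j\le1/2$, and there are densities $f_1,\dots,f_{d+1}$ with values in $[1/2,3/2]$ such that:*

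1. *$f_1=1+\tanh\eta_1$. Each $f_j$ depends only on the coordinates in $B_0,\dots,B_j$, and on those in $B_j$ only through $s_j$.*
2. *$f_j(u)=e^{2\eta_j(u)}f_j(-u)$.*
3. *Every monomial in the Fourier expansion of $f_{j+1}-f_j$ contains at least $r$ coordinates of $B_j$.*

*Proof.* **An interpolation bound.** A sum $s$ of $b$ signs takes $2r$ values. Let $V(\delta)$ be the square matrix of the values, at these points, of the $2r$ functions

$$s^i,\quad s^ie^{-2\delta s}\qquad(0\le i<r).$$

This matrix is invertible for $\delta>0$. Indeed, suppose that $Q_1(s)+Q_2(s)e^{-2\delta s}$ has $2r$ real zeros, where $Q_1,Q_2$ are polynomials of degree less than $r$. By Rolle's theorem, its $r$-th derivative has at least $r$ zeros. If $Q_2\neq0$, that derivative is $e^{-2\delta s}$ times a nonzero polynomial of degree less than $r$, a contradiction. So $Q_2=0$, and then $Q_1=0$.

The determinant of $V(\delta)$ is entire in $\delta$ and has no zero in $(0,1]$. Hence $|\det V(\delta)|\ge c_r\delta^D$ on $(0,1]$ for some integer $D\ge1$. By Cramer's rule,

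$$\|V(\delta)^{-1}\|_\infty\le C_r\delta^{-D}\qquad(0<\delta\le1).\tag{10}$$

We will take $\delta_1\le1/(4b)$. Then $\sum_j\delta_j\le2\delta_1$, so $|\eta_j|\le b\sum_l\delta_l\le1/2$. The function $f_1$ is a density, satisfies property 2, and has $|f_1-1|\le1/4$.

**Splitting $f_j$.** Suppose $f_j$ has been constructed. We find a function $\alpha$ of the coordinates in $B_0,\dots,B_j$ such that

$$f_j(u)=\alpha(u)+e^{2\eta_j(u)}\alpha(-u),\tag{11}$$

and such that every monomial of $\alpha$ contains at least $r$ coordinates of $B_j$.

Write these coordinates as $(w,z)$, where $z$ is the part in $B_j$, and let $s=s_j$. For each $w$ whose $B_0$ coordinate is $+1$, let $o_w(s)$ solve

$$\mathbb E_z[o_w(s)s^i]=0,\qquad \mathbb E_z\big[(f_j(w,z)-o_w(s))\,s^ie^{-2\delta_js}\big]=0\qquad(0\le i<r),$$

where $z$ is uniform. This is a linear system with matrix $V(\delta_j)$ in the unknowns $\mathbb P(s)o_w(s)$. Its right side is bounded in terms of $r$ alone, and $\mathbb P(s)\ge2^{-b}$. For these $w$, define

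$$\alpha(w,z)=o_w(s),\qquad \alpha(-w,-z)=e^{-2\eta_j(w,z)}\big(f_j(w,z)-o_w(s)\big).$$

This defines $\alpha$ everywhere. Identity (11) holds at $(w,z)$ by definition, and at $(-w,-z)$ by property 2. By (10), $\|\alpha\|_\infty\le C_r'\delta_j^{-D}$, where $C_r'$ depends only on $r$.

For each fixed value of the earlier coordinates, $\alpha$ is a symmetric function of $z$. The two sets of equations make it orthogonal to $1,s,\dots,s^{r-1}$. The symmetrization of a monomial of degree less than $r$ in $z$ is a polynomial in $s$ of degree less than $r$. So $\alpha$ is orthogonal to all such monomials, as required.

**Adding a block.** Put

$$f_{j+1}=f_j+\alpha\cdot\big(e^{2\delta_{j+1}s_{j+1}}-1\big).$$

Properties 1 and 3 are immediate, and property 3 gives $\mathbb E_0f_{j+1}=1$. Applying (11) at $u$ and at $-u$,

$$f_{j+1}(u)=e^{2\eta_j(u)}\alpha(-u)+e^{2\delta_{j+1}s_{j+1}(u)}\alpha(u),$$
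$$f_{j+1}(-u)=e^{-2\eta_j(u)}\alpha(u)+e^{-2\delta_{j+1}s_{j+1}(u)}\alpha(-u).$$

The first line is $e^{2\eta_{j+1}(u)}$ times the second, which is property 2. Finally,

$$\|f_{j+1}-f_j\|_\infty\le C_r'\delta_j^{-D}\cdot4b\delta_{j+1}=4bC_r'\delta_j.$$

Choose $\delta_1$ so that also $8bC_r'\delta_1\le1/4$. These increments then sum to at most $1/4$. Hence $|f_{j+1}-1|\le1/2$, which closes the induction. ∎

By E.1, the density $f_{d+1}$ defines a logistic model with coefficient $\delta_j$ on $B_j$ for $1\le j\le d+1$, and zero elsewhere. It has $\Sigma=I$, because $f_1-1$ is odd and all increments have degree at least $r\ge4$. It also has $\|\theta^*\|_1\le1$ and $k=b(d+1)$.

### E.3 Each round reveals at most one block

Relabel the coordinates by a uniformly random permutation $\pi$, and write $f_j^\pi$ for the relabeled densities. The true model is the one given by $f_{d+1}^\pi$. Let $k'=1+b(d+1)$, and assume $p\ge3k'$.

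In the *ideal run*, every query in round $t$ is answered by its exact mean under the model given by $f_t^\pi$. Fix the estimator's internal randomness. The queries of round $t$ in this run depend only on the restriction of $\pi$ to $B_0\cup\dots\cup B_{t-1}$. Condition on that restriction, and consider one query $\phi$.

Put $\bar\phi(u)=\frac12(\phi(u,1)+\phi(-u,-1))$, which is the conditional mean of $\phi$ given $u$. Because $f_{d+1}^\pi\ge1/2$, for every $\pi$ the true variance satisfies

$$\operatorname{Var}\phi\ge\operatorname{Var}\bar\phi(u)\ge\tfrac12\operatorname{Var}_0\bar\phi.\tag{12}$$

Let $\mathcal A$ be the family of subsets of $B_0\cup\dots\cup B_{d+1}$ with at least $r$ elements in $B_t\cup\dots\cup B_{d+1}$. By Lemma 5, the Fourier expansion of $f_{d+1}-f_t$ is supported on $\mathcal A$, and $|f_{d+1}-f_t|\le1$. Write $\bar\phi_A$ for the Fourier coefficient of $\bar\phi$ at $A$. By Parseval and Cauchy–Schwarz, in the manner of [24], the error of the ideal answer satisfies

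$$\mathrm{err}^2=\big(\mathbb E_0[\bar\phi\,(f_{d+1}^\pi-f_t^\pi)]\big)^2\le\sum_{A\in\mathcal A}\bar\phi_{\pi(A)}^{\,2}.$$

Under our conditioning, each $\pi(A)$ is uniform over at least $\binom{p-k'}r$ nonempty sets. Parseval's identity therefore gives

$$\mathbb E_\pi[\mathrm{err}^2]\le2^{k'}\binom{p-k'}{r}^{-1}\operatorname{Var}_0\bar\phi.$$

By (12), Markov's inequality and a union bound, the probability that some ideal answer is invalid is at most

$$d\,p^a\cdot p^{2a}\,2^{k'+1}\binom{p-k'}{3a+1}^{-1}.\tag{13}$$

Since $d\le\log\log p$, the factor $2^{k'}$ is at most a fixed power of $\log p$. So (13) tends to zero as $p\to\infty$, uniformly in $d$.

The actual answering rule returns the ideal answer when it is valid, and the true mean otherwise. This rule is always valid. It produces the ideal run except with probability at most (13).

The output of the ideal run depends only on the restriction of $\pi$ to $B_0\cup\dots\cup B_d$. Given that restriction, $\pi(B_{d+1})$ is a uniform $b$-subset of the remaining coordinates. If $\|\widehat\theta-\theta^*\|_\infty<\delta_{d+1}/2$, this subset must be exactly the set of remaining coordinates with $\widehat\theta_i>\delta_{d+1}/2$. That has probability at most $\binom{p-k'}b^{-1}$.

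For $p\ge p_a$, the actual error is therefore at least $\delta_{d+1}/2$ with probability at least $9/10$ over $\pi$ and the internal randomness. The same holds for some fixed $\pi$. Finally, for a suitable $C_a\ge2b$,

$$\tfrac12\delta_{d+1}=\tfrac12\delta_1^{(D+1)^d}\ge\exp(-C_a^{\,d}).\qquad∎$$

## F Proof of Proposition 1

The vector $u=yx$ is sufficient and has density $1+\tanh\langle\theta,u\rangle$. Put $s=k-1$ and $\delta^2=\log p/(12n)$, so that $s\delta^2\le1/12$. For $S\subset\{2,\dots,p\}$ of size $s$, define

$$\theta_S=e_1+\delta\mathbf 1_S,\qquad F_S=\tanh\langle\theta_S,u\rangle,\qquad Z=\delta\sum_{j\in S}u_j.$$

By symmetry, $\mathbb E_0[F_S\mid u_1]=tu_1$, where

$$t=\mathbb E_0\tanh(1+Z)=\mathbb E_0\frac{\sinh2}{\cosh2+\cosh2Z}\in(0,\tanh1].$$

Let $\theta_0=\operatorname{artanh}(t)\,e_1$. All these parameters are $k$-sparse and have norm at most 2.

**Separation.** The last display gives $\tanh1-t\ge c\,\mathbb E_0\min\{Z^2,1\}$. Also,

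$$\mathbb E_0\min\{Z^2,1\}\ge\mathbb E_0[Z^2-Z^4]\ge s\delta^2-3(s\delta^2)^2\ge\tfrac34s\delta^2.$$

Since $\operatorname{artanh}$ has derivative at least one, for every $S$,

$$\|\theta_S-\theta_0\|_\infty\ge\max\{\delta,\tfrac34cs\delta^2\}\ge c'(\omega+k\omega^2).$$

**Indistinguishability.** Given $u_1$, the covariance of $F_S$ and $F_{S'}$ equals the variance of $\mathbb E_0[F_S\mid u_1,u_{S\cap S'}]$. Flipping one coordinate in $S\cap S'$ changes this function by at most $2\delta$. By the Efron–Stein inequality [23, Corollary 3.2], the variance is at most $\delta^2|S\cap S'|$. Hence

$$\mathbb E_0\frac{(1+F_S)(1+F_{S'})}{1+tu_1}\le1+\frac{\delta^2|S\cap S'|}{1-t^2}\le e^{3\delta^2|S\cap S'|}.$$

Consider the uniform mixture over $S$ of the $n$-sample laws. Let $S,S'$ be independent and uniform. The $\chi^2$ divergence of the mixture from the law under $\theta_0$ satisfies

$$1+\chi^2\le\mathbb E\,p^{|S\cap S'|/4}\le\Big(1+\frac{s\,p^{1/4}}{p-1}\Big)^s.$$

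For the last inequality, expand $p^{|S\cap S'|/4}=\sum_{A\subset S\cap S'}(p^{1/4}-1)^{|A|}$ and use $\mathbb P(A\subset S')\le(s/(p-1))^{|A|}$.

Because $s\le p^{1/3}$, the divergence tends to zero. For large $p$, the two error probabilities of any test between $\theta_0$ and the mixture thus sum to at least $2/3$. Apply this to the test that accepts $\theta_0$ when $\|\widehat\theta-\theta_0\|_\infty<c'(\omega+k\omega^2)/2$. Whenever that test errs, the estimation error is at least $c'(\omega+k\omega^2)/2$. ∎

## References

[1] E. Yang, A. C. Lozano and P. Ravikumar. Closed-form estimators for high-dimensional generalized linear models. *NIPS*, 2015.

[2] S. van de Geer. High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 2008.

[3] S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

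[4] A. Agarwal, S. Negahban and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.

[5] T. Qiao and M. Maros. Sparse Polyak: an adaptive step size rule for high-dimensional M-estimation. arXiv:2509.09802.

[6] X. Li, L. F. Yang, J. Ge, J. Haupt, T. Zhang and T. Zhao. On quadratic convergence of DC proximal Newton algorithm for nonconvex sparse learning in high dimensions. arXiv:1706.06066.

[7] M. A. Erdogdu, M. Bayati and L. H. Dicker. Scalable approximations for generalized linear problems. arXiv:1611.06686.

[8] M. A. Erdogdu. Newton-Stein method: an optimization method for GLMs via Stein's lemma. arXiv:1511.08895.

[9] R. Ma, T. T. Cai and H. Li. Global and simultaneous hypothesis testing for high-dimensional logistic regression models. arXiv:1805.06970.

[10] Z. Guo, P. Rakshit, D. S. Herman and J. Chen. Inference for the case probability in high-dimensional logistic regression. *JMLR*, 2021.

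[11] T. T. Cai, Z. Guo and R. Ma. Statistical inference for high-dimensional generalized linear models with binary outcomes. *JASA*, 2023.

[12] Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[14] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[15] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.

[16] J. Ray Choudhury, K. A. Verchand, R. J. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

[17] P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.

[18] A. J. Rothman, E. Levina and J. Zhu. Generalized thresholding of large covariance matrices. *JASA*, 2009.

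[19] A. Agarwal, S. Negahban and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NIPS*, 2012.

[20] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

[21] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

[22] M. H. Gail, S. Wieand and S. Piantadosi. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 1984.

[23] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[24] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
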